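# Approximation Schemes for Constrained $k$-Means and $k$-Median Clustering in Low Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Must-link (ML) and cannot-link (CL) constraints are the standard way to add background knowledge to clustering. With disjoint CL sets, $k$-center has a 2-approximation. For $k$-means and $k$-median, the known approximation schemes take time exponential in $k$, even in the plane. We give a polynomial-time algorithm that, in any fixed Euclidean or doubling dimension, satisfies all constraints, opens at most $(1+\epsilon)k$ centers, and pays at most $1+\epsilon$ times the optimum with $k$ centers. The ML and CL sets may be arbitrarily large. Extra centers are necessary: with exactly $k$ centers, constrained $k$-means in the plane is NP-hard to approximate within $n^{1/4}$. When the CL sets have bounded size, local search achieves ratio $1+\epsilon$ with exactly $k$ centers. The first algorithm also applies to uniform soft capacities, where it improves a constant ratio to $1+\epsilon$.

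## 1 Introduction

Center-based clustering summarizes a dataset by $k$ representatives. The $k$-center objective is the largest distance from a point to its representative, while $k$-median and $k$-means sum the distances and their squares. In fixed dimension, local search approximates the latter two within $1+\epsilon$ (Friggstad, Rezapour, and Salavatipour 2019; Cohen-Addad, Klein, and Mathieu 2019).

Applications often specify that some points must share a cluster and others must not (Wagstaff et al. 2001). Arbitrary CL constraints encode graph coloring, so approximation algorithms have focused on disjoint CL sets. Even then, a point need not use its nearest center. Each CL set is matched to the centers, and closing one center can force reassignments across the whole dataset. This paper asks whether near-optimal clustering in low dimension survives this loss of locality.

**Related Work.** Guo et al. (2025) gave a 2-approximation for $k$-center with ML and disjoint CL sets, and named constrained $k$-means as a further target. Our starting point is the work of Jia et al. (2026), who proposed local search over center sets that are evaluated by one matching per CL set.[^1]

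Clustering with disjoint CL sets and no ML sets is also called *chromatic clustering*. Ding and Xu (2015) gave a $(1+\epsilon)$-approximation in Euclidean space. Bandyapadhyay, Fomin, and Simonov (2021) gave ratios $3+\epsilon$ for $k$-median and $9+\epsilon$ for $k$-means in general metrics. These algorithms take time exponential in $k$. Friggstad and Wu (2026) obtained constant ratios for facility location with group incompatibilities.

For uniform capacities, Li (2015) gave a constant ratio for $k$-median with $(1+\epsilon)k$ centers, and Cohen-Addad (2020) studied quasi-polynomial schemes in doubling metrics. Cheng, Mo, and Ding (2026) recently obtained a constant ratio with $(1+\epsilon)k$ centers in low dimension, for all fixed powers of the distance.

[^1]: We do not use their analysis. Their lemma that a single-swap free dominating matching set has at most $k$ centers fails as stated. Take three stars with unit edges, hubs $c_0,c_1,c_2$, and respective leaves $g_i,x_i,y_i$ for $i\le m$. Join each $g_i$ to $x_i,y_i,c_1,c_2$ by edges of length 2, and use singleton CL sets. For $k=3$ the optimal radius is 1, yet $\{g_1,\dots,g_m\}$ covers all points within distance 2 and admits no two-for-one swap. The result of Guo et al. is unaffected.

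**Our Results and Contribution.** To our knowledge, we give the first approximation schemes for constrained $k$-means and $k$-median that run in time polynomial in both $n$ and $k$.

- For arbitrary ML sets and disjoint CL sets in fixed dimension, we achieve ratio $1+\epsilon$ with $(1+\epsilon)k$ centers (Thm. 8). This is the main result, and it includes uniform soft capacities.
- For CL sets of bounded size, local search achieves ratio $1+\epsilon$ with exactly $k$ centers (Thm. 10).
- With unbounded CL sets and exactly $k$ centers, $k$-means in the plane is NP-hard to approximate within $n^{1/4}$ (Thm. 11).

The main algorithm rounds a linear program. Regions with few centers are handled by enumeration, and regions with many centers can absorb rounding errors. Neither argument works for the sizes in between. For those we use a superadditive measure of the number of centers that a region reliably contains. Its increments telescope over a hierarchy of regions, so a randomly chosen range of sizes is cheap to repair.

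## 2 Preliminary

Let $P$ be a dataset of $n$ points, and let $F$ be a finite set of candidate *positions* in the same metric space. We assume that $F$ has doubling dimension $D$. Fix an integer $z\ge1$, where $z=1$ gives $k$-median and $z=2$ gives $k$-means. The notation $O(\cdot)$ hides constants that depend only on $D$ and $z$. Balls are closed subsets of $F$. For a vector or multiset $y$ on $F$, write $y(A)=\sum_{u\in A}y_u$.

**Constrained (CL/ML) Clustering.** Each maximal ML set is a *client*, and so is each remaining point. The clients are partitioned into *groups*, and group $Y$ has an integer capacity $b_Y\ge1$. A solution is a multiset $C$ of centers from $F$ and an assignment $\sigma$ of clients to centers, such that each center receives at most $b_Y$ clients of each group $Y$. Its cost is $\sum_p c_p(\sigma(p))$, where
$$c_p(u)=\sum_{v\in p}d(v,u)^z .$$
We assume that a solution with $k\le n$ centers exists, and denote the least cost of one by $opt$. Given $C$, the best assignment is a minimum-cost flow.

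CL sets are groups with $b_Y=1$, so they must be disjoint after the ML sets are contracted. An unconstrained client forms its own group. One group of single-point clients gives uniform soft capacities. As usual in Euclidean clustering, two clusters may have their centers at the same position.

Centers anywhere in $\mathbb R^D$ reduce to this model. For each ordered pair of data points at distance $s>0$, put a grid of spacing $\epsilon s/n$ in the ball of radius $2s$ around the first point. Also include the data points. A cluster of diameter $s$ has cost at least $(s/2)^z$, and has an optimal center in its convex hull. Moving that center to the grid loses a factor $1+O(\epsilon)$.

Let $w_p=|p|$ and $\delta_p(u)=(c_p(u)/w_p)^{1/z}$. Minkowski's inequality gives $|\delta_p(u)-\delta_p(v)|\le d(u,v)\le\delta_p(u)+\delta_p(v)$. Hence, for $0<\epsilon\le1$,
$$c_p(v)\le(1+\epsilon)^zc_p(u)+(2/\epsilon)^zw_p\,d(u,v)^z,\tag{1}$$
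$$w_p\,d(u,v)^z\le2^z\max\{c_p(u),c_p(v)\}.\tag{2}$$

We use three standard facts about laminar families.

**Lemma 1.** *Let $\mathcal A$ be a laminar family of nonempty subsets of $F$. The following can be done in polynomial time.*

*(a) Suppose that each client has a region $A_p\in\mathcal A$, and that $|\{p\in Y:A_p\subseteq A\}|\le b_YC(A)$ for all groups $Y$ and all $A\in\mathcal A$. Then all clients can be feasibly assigned within their regions.*

*(b) Integer demands $C(A)\ge q(A)$, for $A\in\mathcal A$, can be met with $\sum_{A\in\mathcal A'}q(A)$ centers, for some pairwise disjoint $\mathcal A'\subseteq\mathcal A$.*

*(c) Given $x\in[0,1]^E$ and two laminar families on $E$, one can sample a 0/1 vector with mean $x$ whose sum over each set of either family is the floor or ceiling of its mean.*

*Proof.* For (a), assign the clients greedily, smallest regions first. For (b), work upward and add centers to each set until its demand is met. The maximal sets at which centers were added are disjoint, and their demands hold with equality. Part (c) follows from total unimodularity of the incidence matrix of two laminar families. ∎

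The next lemma is a variant of random ball carving (Calinescu, Karloff, and Rabani 2005). Its dependence on local growth follows an idea used by Mendel and Naor (2007) and by Abraham, Bartal, and Neiman (2011).

**Lemma 2.** *Given a measure $\mu$ on $F$ and $R>0$, one can sample a partition of $F$ into parts of diameter at most $R$ with these properties.*

*(a) For $\Lambda\ge2$, a set of diameter at most $\Lambda R$ meets at most $\Lambda^{O(1)}$ parts.*

*(b) For $\gamma\le1/8$, the set $\mathrm{Ball}(u,\gamma R)$ is cut with probability $O(\gamma)$.*

*(c) That ball is never cut if $\mu(\mathrm{Ball}(u,R))<2\mu(\mathrm{Ball}(u,R/16))$.*

*Proof.* Scan the positions $v$ by nonincreasing $\mu(\mathrm{Ball}(v,R/16))$. Keep $v$ if it is farther than $R/8$ from all positions kept so far. Draw $\varrho$ uniformly from $[R/4,R/2]$, and assign each position to the first kept position within distance $\varrho$. Packing gives (a).

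Only the $O(1)$ kept positions within $5R/8$ of $u$ can reach $\mathrm{Ball}(u,\gamma R)$. A cut requires $|\varrho-d(u,v)|\le\gamma R$ for one of them, which gives (b).

Let $v$ be the first of these positions. It is scanned no later than $u$, so its ball of radius $R/16$ has at least the mass of the one around $u$. Both balls lie in $\mathrm{Ball}(u,R)$. Under the hypothesis of (c), they must intersect. Thus $d(u,v)\le R/8$, and $v$ takes all of $\mathrm{Ball}(u,R/8)$. ∎

Given an integer $H$, put $\Lambda=2^H$. The *scales* are $R_i=2^{iH+\xi}$ for $i\in\mathbb Z$, where $\xi$ is uniform in $\{0,\dots,H-1\}$. Let $\langle s\rangle$ be the largest scale that is at most $s$. A geometric sum gives
$$\mathbb E\langle s\rangle^z\le2s^z/H.\tag{3}$$

## 3 Approximations for Arbitrary CL Sets

Let $\mathcal P$ be the polytope of pairs $(x,y)$ satisfying
$$\sum_u x_{pu}=1,\qquad 0\le x_{pu}\le y_u,\qquad \sum_{p\in Y}x_{pu}\le b_Yy_u,\qquad y(F)=k .$$
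We first assume that a value $G$ with $opt\le G\le(1+\epsilon)opt$ is known. Sec. 3.5 removes this assumption.

### 3.1 Homes and Local Consistency

We begin with a reference solution that has too many centers. Its construction uses the filtering of Lin and Vitter (1992).

**Lemma 3.** *One can compute a solution with a center multiset $L$ of size $O(k/\epsilon)$ and the following property. Let $h_p$ be the position serving $p$, and put $\bar c_p(u)=\max\{c_p(u),c_p(h_p)\}$. Then an optimal solution has $\bar c$-cost at most $(1+\epsilon)G$.*

*Proof.* Minimize $\sum x_{pu}c_p(u)$ over $\mathcal P$, and put $r_p=(2\sum_ux_{pu}\delta_p(u)^z)^{1/z}$. At least half of $x_p$ lies on $U_p=\{u:\delta_p(u)\le r_p\}$, which has diameter at most $2r_p$.

Take nested $2^i$-nets of $F$, and attach each net point to a nearest point of the next net. The descendant sets form a laminar family, and those of level $i$ have diameter at most $2^{i+2}$. If $2^i\le r_p<2^{i+1}$, then $U_p$ meets $O(1)$ sets of level $i$. One of them, $A_p$, has $x_p(A_p\cap U_p)\ge1/\kappa$ for a constant $\kappa$. If $r_p=0$, take the singleton $A_p=U_p$.

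Put $q(A)=\max_Y\lceil|\{p\in Y:A_p\subseteq A\}|/b_Y\rceil$. If $q(A)>0$, then $y(A)\ge1/\kappa$, and so $q(A)\le\kappa y(A)+1\le2\kappa y(A)$. Lem. 1 gives a solution with at most $2\kappa k$ centers. It costs $O(G)$, because $\delta_p\le5r_p$ on $A_p$.

Now add one center at a time, as long as this lowers the cost by more than $\epsilon G/k$. There are $O(k/\epsilon)$ additions. At the end, we could still add any optimal center and move to it those of its optimal clients that benefit. This saves at most $\epsilon G/k$. Summing over the $k$ optimal centers proves the claim. ∎

We call $h_p$ the *home* of $p$. The lemma allows us to send a client home in place of its LP position without further charge.

For an integer $t$ and $S\subseteq F$, define
$$\mathcal P_S=\mathrm{conv}\{(x,y)\in\mathcal P:\ y(S)\ge t\text{ or }y\text{ is integral on }S\}.$$
Every integral solution lies in $\mathcal P_S$. For fixed $t$, this is the convex hull of polynomially many explicit polytopes. In polynomial time, we can therefore either decompose a given point accordingly or separate it from $\mathcal P_S$ (Balas 1998; Grötschel, Lovász, and Schrijver 1988). As in Li (2015), we test only the sets that the rounding needs.

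**Lemma 4 (Rounding).** *For every integer $1/\eta\ge16$ there is a constant $t$ such that the following holds when $k\ge t$. Given $(x,y)\in\mathcal P$, a randomized polynomial-time procedure either stops with a set $S$ such that $(x,y)\notin\mathcal P_S$, or returns a solution $(C,\sigma)$ and positions $a_p$. With stopped runs contributing zero,*

*(a) $\mathbb E(|C|-k)^+=O(\eta)(k+|L|)$;*

*(b) $\Pr[a_p=u]\le x_{pu}$ for every client $p$ and every $u\ne h_p$;*

*(c) $\mathbb E\,d(\sigma(p),a_p)^z=O(\eta)\sum_ux_{pu}\,d(h_p,u)^z$ for every client $p$.*

Secs. 3.2–3.4 prove this lemma.

### 3.2 Light, Medium, and Deep Cells

Define the *mass* $\mu=y+L$, and put $N=\mu(F)$ and $\bar y=y+\eta L\le\mu$. Use the scales with $H=\eta^{-z-3}$. By (3),
$$\mathbb E\langle r/\eta\rangle^z\le2\eta^3r^z.\tag{4}$$

For each $i$, independently draw a partition $\Pi_i$ at scale $R_i$ from Lem. 2. The *cell* $Q_i(u)$ is the intersection of the parts containing $u$ in all $\Pi_j$ with $j\ge i$. The distinct cells form a tree with root $F$ and singleton leaves, which we call the *hierarchy*. Only polynomially many levels are nontrivial. Each cell has at most $\beta$ children, for an integer $\beta=\Lambda^{O(1)}$. Set
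$$Z=\frac{\beta}{\eta^4},\qquad \gamma=\frac{\eta}{\lceil\log_2Z+3\rceil},\qquad J=\frac{(\Lambda/\gamma)^z}{\eta^3},\qquad t=\frac{\beta Z^{J+1}}{\eta}.$$

Independently of the hierarchy, draw $B$ uniformly from $\{Z,Z^2,\dots,Z^J\}$. A cell is:

- *light* if its mass is at most $B$;
- *medium* if its mass lies in $(B,ZB]$;
- *deep* if its mass exceeds $ZB$.

The root is deep. Given the hierarchy, each cell is medium with probability at most $1/J$.

The union of the light children of a non-light cell, if nonempty, is that cell's *piece*. A piece has mass at most $\beta B$. Each non-light cell is a disjoint union of pieces and non-light singletons.

Let $j(u)$ be the least level $j$ at which $Q_j(u)$ is deep, with $j(u)=-\infty$ if $\{u\}$ is deep. Call $u$ *good* if $j(u)=-\infty$ or both conditions below hold. Otherwise call it *bad*.

- **(G1)** $\mathrm{Ball}(u,\eta R_i)\subseteq Q_i(u)$ for $i\in\{j(u)-1,j(u)\}$.
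- **(G2)** $\mathrm{Ball}(u,\gamma R_i)\subseteq Q_i(u)$ for each $i<j(u)$ such that $Q_{i+1}(u)$ is not light.

**Lemma 5.** *Each position is bad with probability $O(\eta)$.*

*Proof.* Fix $\xi$ and $B$, and assume $\mu(u)\le ZB$. Put $m_i=\mu(\mathrm{Ball}(u,R_i))$, and let $a$ be least with $m_a>ZB$. By Lem. 2(b) and a geometric sum, with probability $1-O(\eta)$ we have $\mathrm{Ball}(u,\eta R_i)\subseteq Q_i(u)$ for $i=a-1,a,a+1$. Since $\eta\Lambda\ge1$, the cell $Q_{a+1}(u)$ is then deep. The cell $Q_{a-1}(u)$ is never deep. Thus $j(u)\in\{a,a+1\}$, and (G1) holds.

For (G2), it now suffices that $\Pi_i$ does not cut $\mathrm{Ball}(u,\gamma R_i)$ at any level $i\le a$ with $m_{i+1}>B$. By Lem. 2(c), a cut is possible only if $m_i\ge2m_{i-1}$. All but three of these levels satisfy $B<m_{i-1}\le m_i\le ZB$. Hence a cut is possible at no more than $\log_2Z+3$ of them, and the total probability is $O(\eta)$. ∎

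### 3.3 The Rounding Algorithm

**Step 1: Local distributions.** This step does not depend on $B$. Call a cell *small* if its mass is at most $Z^{J+1}$. A *zone* is the union of the small children of a cell that is not small. Zones are disjoint and have mass at most $\eta t$. Every small cell, and every piece, lies in one zone.

If $(x,y)\notin\mathcal P_S$ for some zone $S$, stop. Otherwise, fix a decomposition of $(x,y)$ for each zone. A *scenario* of $S$ consists of a multiset $\nu$ on $S$ and a *suggestion* $u'_p\in F$ for each client. To generate one, draw a term $(x',y')$ of the decomposition.

- If $y'(S)<t$, let $\nu$ be the integral vector $y'|_S$. By Lem. 1(c), draw suggestions with marginals $x'$ such that each $u\in S$ is suggested to at most $b_Y\nu(u)$ clients of each group $Y$.
- Otherwise, let $\nu=L|_S$ and $u'_p=h_p$. This case has probability at most $y(S)/t\le\eta$.

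In both cases the suggestions respect the capacities of $\nu$ on $S$. Moreover,
$$\mathbb E\,\nu\le\bar y\ \text{ on }S,\qquad \Pr[u'_p=u]\le x_{pu}\ \text{ for }u\ne h_p.\tag{5}$$

**Step 2: Initial centers.** Put $M=\beta B/\eta$. For each piece $\pi$, draw a scenario of its zone, *independently for different pieces*.

- If $\nu(\pi)\le M$, open $\nu|_\pi$. Clients with homes in $\pi$ take their suggestions from this scenario.
- Otherwise, open $M$ centers in $\pi$ that include $L|_\pi$. Clients with homes in $\pi$ are suggested their homes.

Thus $\pi$ receives $n(\pi)=\min\{\nu(\pi),M\}$ centers. Also open $\lceil\bar y_u\rceil$ centers at each non-light singleton $\{u\}$. Let $C_0$ be the resulting multiset.

Separately, open the centers of $L$ at bad positions, and let them serve their own clients. For these clients set $a_p=h_p$. From now on we consider only clients with good homes.

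**Step 3: Targets.** Let $p$ have home $h$, and let $W(h)$ be the smallest deep cell containing $h$. We give each pair $(p,u)$ a deep *target* cell $A(p,u)$. If $u\in W(h)$, the target is $W(h)$.

Suppose that $u\notin W(h)$. Put $r=d(h,u)$, and define $m$ by $R_m=\langle r/\eta\rangle$. Condition (G1) gives $m\ge j(h)$. Hence $Q_m(h)$ is deep, and
$$\operatorname{diam}W(h)\le\langle r/\eta\rangle.\tag{6}$$
Use the first rule that applies.

- **(T1)** If $Q_m(u)$ is deep, it is the target.
- **(T2)** If $u$ is bad, the target is $A_0(u)$, a fixed deep cell that minimizes the largest distance from $u$ to its members. This distance is at most $r+R_m$, since $Q_m(h)$ is a candidate.
- **(T3)** If $Q_m(u)$ is medium, the target is $Q_{m+1}(u)$.
- **(T4)** If $Q_m(u)$ is light, the target is $Q_m(h)$.

In the last two cases, $u$ is good, $j(u)>m$, and $\eta R_{m+1}>r$. If $j(u)>m+1$, then (G1) would put $h$, and hence the deep cell $Q_m(h)$, inside the non-deep cell $Q_{j(u)-1}(u)$. So $j(u)=m+1$, and (G1) gives $h\in Q_{m+1}(u)$. Therefore, in (T3) and (T4), the cells $Q_m(u)$ and $Q_m(h)$ are distinct children of the deep cell $Q_{m+1}(u)$.

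By Lem. 1(c), draw one position $u_p$ for each client, with marginals $x$, such that for every group $Y$ and deep cell $A$,
$$|\{p\in Y:A(p,u_p)\subseteq A\}|\le1+\sum_{p\in Y}\ \sum_{u:A(p,u)\subseteq A}x_{pu}.\tag{7}$$

**Step 4: Regions.** Let $K(h)$ be the smallest non-light cell containing $h$. A position is *local* for $h$ if it lies in a light or deep child of $K(h)$. The *fallback cell* $E_p$ is the smallest cell with $K(h)\subseteq E_p\subseteq W(h)$ and $x_p(F\setminus E_p)\le\eta^2$. If there is none, put $E_p=W(h)$.

Give $p$ a region by the first rule that applies.

- **(R1)** If $u_p\notin W(h)$, the region is $A(p,u_p)$. Put $a_p=h$ in case (T4), and $a_p=u_p$ otherwise.
- **(R2)** If $E_p=K(h)$ and $p$ has a local suggestion, put $a_p=u'_p$. The region is $\{u'_p\}$ if $u'_p$ lies in a light child of $K(h)$. Otherwise it is the deep child containing $u'_p$.
- **(R3)** The region is $E_p$, and $a_p=h$.

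**Step 5: Repair.** For medium cells $Q$ and deep cells $A$, define
$$q(Q)=\max_Y\frac{|\{p\in Y:E_p\subseteq Q\}|}{b_Y},$$
$$q(A)=y(A)+y(\{u\text{ bad}:A_0(u)\subseteq A\})+2\beta B+1.$$
Using Lem. 1(b), add centers to $C_0$ until every non-light cell contains at least its $q$-value. Then assign each client within its region.

### 3.4 Analysis of the Rounding

**Lemma 6.** *The assignment in Step 5 exists, and parts (b) and (c) of Lem. 4 hold.*

*Proof.* **Feasibility.** We check the condition of Lem. 1(a) for a group $Y$.

The only regions inside a light cell are singletons from (R2). They come from the scenario of one piece, so Step 2 provides enough centers.

If the region of $p$ lies in a medium cell $Q$, then it is either $E_p$ or a singleton in a light child of $K(h)=E_p$. In both cases $E_p\subseteq Q$. Hence $q(Q)$ centers suffice.

Now let $A$ be deep. If $A(p,u)\subseteq A$ and $u\notin A$, then the target came from (T2) or (T4). In case (T4), $A$ is the target itself, and $u$ lies in the piece of the parent of $A$. The right side of (7) is therefore at most $b_Y(q(A)-\beta B)$.

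Inequality (7) counts every client of $Y$ whose region lies in $A$, except possibly those with $u_p\in W(h)$ and $h\notin A$. Such a client used (R2), and $A$ is a deep child of $K(h)$. Its home lies in the piece of the parent of $A$. There are at most $b_Y\beta B$ such clients, so $q(A)$ centers suffice.

**Part (b).** Fix the hierarchy and $B$. A position outside $W(h)$ can become $a_p$ only as $u_p$. A position in $W(h)\setminus\{h\}$ can become $a_p$ only as a suggestion. The relevant probability is at most $x_{pu}$ in each case.

**Part (c).** We charge $d(\sigma(p),a_p)^z$ to positions $u\ne h$. We show that the expected charge to $u$ is $O(\eta)x_{pu}r^z$, where $r=d(h,u)$.

Under (R1), charge $u=u_p$. In cases (T1) and (T4), the distance is at most $\langle r/\eta\rangle$, and (4) applies. In case (T2), it is at most $r+\langle r/\eta\rangle$ and $u$ is bad, so (4) and Lem. 5 apply. In case (T3), it is at most $\Lambda r/\eta$. Given the hierarchy, this case arises for at most one of the $J$ values of $B$.

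Under (R2), charge $u=u'_p$. The distance is zero unless $u$ lies in a deep child of $K(h)$. Then $K(h)=W(h)$, and that child is a cell of level $j(h)-1$ that does not contain $h$. By (G1), its diameter is at most $\langle r/\eta\rangle$. Again (4) applies.

For (R3), let $Q(h,u)$ be the smallest cell containing $h$ and $u$. Given the hierarchy and $B$, we claim that the expected contribution of this rule is at most
$$\eta^{-2}\sum_{u\ne h\text{ not local}}x_{pu}\,\operatorname{diam}\big(Q(h,u)\cap W(h)\big)^z.\tag{8}$$
If $E_p$ is a singleton, the contribution is zero. Otherwise, if $E_p=K(h)$, the rule is used only when the suggestion is not local. Every such suggestion $u$ has $Q(h,u)\supseteq K(h)$, so (5) gives the claim. If $E_p\ne K(h)$, then more than $\eta^2$ of $x_p$ lies outside the child of $E_p$ containing $h$. All positions $u$ there are non-local and have $Q(h,u)\supseteq E_p$. This proves (8).

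The terms of (8) with $u\notin W(h)$ are bounded by (4) and (6). Consider a term with $u\in W(h)$, and let $i$ be the highest level with $Q_i(h)\ne Q_i(u)$. Then $Q_{i+1}(h)=Q(h,u)$ is not light, and $i<j(h)$. By (G2), $r>\gamma R_i$, so $\operatorname{diam}Q(h,u)\le\Lambda r/\gamma$.

One of $Q_i(h)$ and $Q_i(u)$ is medium. Indeed, if $Q(h,u)\ne K(h)$, the former is neither light nor deep. If $Q(h,u)=K(h)$, the latter is medium because $u$ is not local. These two cells do not depend on $B$. The expected value of the term is thus at most
$$\eta^{-2}\cdot\frac2J\cdot x_{pu}(\Lambda r/\gamma)^z=2\eta\,x_{pu}r^z.\qquad∎$$

It remains to show that the repair is cheap.

**Lemma 7.** $\mathbb E(|C|-k)^+=O(\eta N)$.

*Proof.* A disjoint family of non-light cells has at most $N/B\le\eta N$ members. Thus the ceilings in Steps 2 and 5 cost $O(\eta N)$ centers. By Lem. 1(b), we must bound $\sum_Q(q(Q)-C_0(Q))$ simultaneously for all such families. We treat their medium and deep members separately.

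**Medium cells.** Fix the hierarchy. Put $T=1/\eta$, and let $\nu_1,\dots,\nu_T$ come from independent scenarios of a zone. For a subset $X$ of the zone, define
$$\Phi(X)=\mathbb E\min_{1\le s\le T}\nu_s(X).$$
This function does not depend on $B$. It is superadditive on disjoint sets, and $0\le\Phi(X)\le\bar y(X)$. We need three further properties.

First, $\Phi$ nearly meets the demand of a medium cell $Q$. Let $Y$ attain $q(Q)$. If $E_p\subseteq Q$, then $E_p$ is not deep, so $x_p(F\setminus Q)\le\eta^2$. By (5), such a client is suggested a position outside $Q$ with probability at most $\eta^2$. The suggestions inside $Q$ respect the capacities, and hence $\mathbb E(q(Q)-\nu(Q))^+\le\eta^2q(Q)$. Also $q(Q)\le L(Q)$, because these clients have homes in $Q$. Therefore
$$\Phi(Q)\ge q(Q)-T\eta^2q(Q)\ge q(Q)-\eta L(Q).\tag{9}$$

Second, a piece $\pi$ falls short of $\Phi(\pi)$ by little. Take $T+1$ independent copies $X_0,\dots,X_T$ of $\nu(\pi)$. At most one term of $\sum_i(\min_{s\ne i}X_s-X_i)^+$ is positive. That term is at most the second smallest value, which is at most $\frac1T\sum_sX_s$. Symmetry and Jensen's inequality give $\mathbb E(\Phi(\pi)-\nu(\pi))^+\le\eta\,\mathbb E\nu(\pi)$. Since $\Phi(\pi)\le\beta B\le M$, the truncation in Step 2 does not matter, and
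$$\mathbb E(\Phi(\pi)-n(\pi))^+\le\eta\mu(\pi).\tag{10}$$

Third, the increments of $\Phi$ telescope. For a small cell $Q$ with children $Q'$, put $g(Q)=\Phi(Q)-\sum_{Q'}\Phi(Q')\ge0$. Put $g=0$ at leaves. The sum of $g$ over all small cells is at most $N$. Hence, over the choice of $B$,
$$\mathbb E\sum_{Q\text{ medium}}g(Q)\le N/J.\tag{11}$$

Now expand $\Phi(Q)$ through the medium cells inside $Q$. By superadditivity, the light children that form a piece $\pi$ contribute at most $\Phi(\pi)$. A non-light singleton contributes at most the number of centers opened there. By (9), every disjoint family of medium cells satisfies
$$\sum_Q(q(Q)-C_0(Q))\le U:=\eta N+\sum_{Q\text{ medium}}g(Q)+\sum_\pi(\Phi(\pi)-n(\pi))^+ .$$
By (10) and (11), $\mathbb EU=O(\eta N)$.

**Deep cells.** Fix $B$ as well, and put $\bar n(\pi)=\mathbb E\,n(\pi)\le\bar y(\pi)$. List the pieces in depth-first order, so that those inside any non-light cell are consecutive. Cut the list into batches of mass between $M/\eta^2$ and $2M/\eta^2$, where the last batch may be lighter. Since $N>ZB=M/\eta^3$, there are at most $2\eta^2N/M$ batches.

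The variables $n(\pi)$ are independent, with variance at most $M\mu(\pi)$. So the total of a batch has standard deviation at most $2M/\eta$. Let $V$ be the sum, over all batches, of the absolute deviation of the total from its mean. Then $\mathbb EV\le4\eta N$.

The pieces of a deep cell consist of whole batches and parts of at most two others. A disjoint family of deep cells has at most $\eta^3N/M$ members. Every such family therefore satisfies
$$\sum_A(q(A)-C_0(A))\le\sum_\pi(\bar y(\pi)-\bar n(\pi))+V+y(\text{bad})+\frac{\eta^3N}{M}\Big(\frac{4M}{\eta^2}+2\beta B+1\Big).$$
The last term is $O(\eta N)$.

**The total.** Step 2 opens at most $\sum_\pi\bar n(\pi)+V$ centers of $C_0$ in pieces. Add the centers at non-light singletons, the centers of $L$ at bad positions, and the repair. The terms $\bar n(\pi)$ cancel, leaving
$$|C|\le\bar y(F)+\mu(\text{bad})+U+2V+O(\eta N).$$
We have $\bar y(F)\le k+\eta N$, and $\mathbb E\mu(\text{bad})=O(\eta N)$ by Lem. 5. This proves the lemma, and with it Lem. 4. ∎

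### 3.5 The Complete Algorithm Without Knowing $opt$

**Theorem 8.** *For fixed $D$, $z$ and $\epsilon>0$, a randomized polynomial-time algorithm finds, with high probability, a feasible solution with at most $(1+\epsilon)k$ centers and cost at most $(1+\epsilon)opt$.*

*Proof.* Assume that $1/\epsilon$ is a large integer, and put $\eta=\epsilon^{z+3}$. If $k<t$, enumerate all center multisets. Otherwise compute $L$, and run the ellipsoid method on
$$\mathcal K=\Big\{(x,y)\in\bigcap_{S\subseteq F}\mathcal P_S:\ \sum_{p,u}x_{pu}\bar c_p(u)\le(1+\epsilon)G\Big\}.$$
This polytope is nonempty by Lem. 3. At each query point, first check the cost inequality and the constraints of $\mathcal P$. If they hold, apply Lem. 4.

Part (b) of that lemma gives
$$\mathbb E\,c_p(a_p)\le c_p(h_p)+\sum_ux_{pu}(c_p(u)-c_p(h_p))^+=\sum_ux_{pu}\bar c_p(u).$$
By (1), (2) and part (c), the expected cost is at most
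$$G':=\big((1+\epsilon)^z+O(\eta/\epsilon^z)\big)(1+\epsilon)G=(1+O(\epsilon))G.$$
By Markov's inequality, the cost exceeds $(1+\epsilon)G'$ with probability at most $1-\epsilon/2$. By part (a) and $|L|=O(k/\epsilon)$, more than $(1+\epsilon)k$ centers are opened with probability $O(\eta/\epsilon^2)\le\epsilon/4$.

So with probability at least $\epsilon/4$, a trial yields either a separating inequality or a solution meeting both bounds. Repetition makes the failure probability exponentially small. The ellipsoid method makes polynomially many queries. It cannot separate all of them, since it would then declare $\mathcal K$ empty. Hence it finds a solution.

To remove the assumption on $G$, try zero and the polynomially many relevant powers of $1+\epsilon$ in increasing order, and return the first solution found. Skip values below the minimum cost over $\mathcal P$, so that Lem. 3 always gives $|L|=O(k/\epsilon)$. Finally, rescale $\epsilon$. ∎

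## 4 Local Search for Bounded CL Sets

Now suppose that $b_Y=1$ and $|Y|\le\Delta\le k$ for every group. The algorithm starts with any $k$ centers. It repeatedly exchanges at most $\tau$ centers for equally many others, as long as this lowers the cost by more than an $\epsilon/k$ fraction. For fixed $\tau$, it runs in polynomial time.

The analysis follows the plan of Friggstad, Rezapour, and Salavatipour (2019): partition two solutions at random, and then balance the parts. Here a displaced client needs $\Delta$ nearby centers, because its own group may occupy $\Delta-1$ of them. In this section, *bounded* means bounded in terms of $D,z,\Delta$ and $\eta$.

Let $L$ and $O$ be multisets of $k$ centers each, viewed as two colors. A *swap* is a subset of $L\sqcup O$ with equally many centers of each color. Performing it on $L$ closes its $L$-centers and opens its $O$-centers.

Given a partition into swaps, put $s(l,o)=0$ if $l\in L$ and $o\in O$ share a swap. Otherwise, let $s(l,o)$ be the least $s$ such that, after the swap of $l$ is performed, $\mathrm{Ball}(l,s)$ or $\mathrm{Ball}(o,s)$ contains $\Delta$ open centers.

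**Lemma 9.** *For small $\eta>0$, there is a random partition of $L\sqcup O$ into swaps of bounded size such that $\mathbb E\,s(l,o)^z=O(\eta)\,d(l,o)^z$ for all $l,o$.*

*Proof.* Let $\rho(u)$ be the least radius of a ball around $u$ that contains $\Delta$ centers of each color. This function is 1-Lipschitz.

**Components.** Join $l$ and $o$ if $d(l,o)<\min\{\rho(l),\rho(o)\}/(8\Delta)$. By induction, the first $2\Delta$ vertices of a simple path from $u$ lie within $\rho(u)/2$ of $u$. Colors alternate, so a simple path with $2\Delta$ vertices would contradict the definition of $\rho(u)$. Hence the whole component of $u$ lies within $\rho(u)/2$ of $u$.

**Cores and leaders.** Scan the centers by nondecreasing $\rho$. Select $v$ as a *seed* if $d(v,v')>3\rho(v)+3\rho(v')$ for all earlier seeds $v'$. The *core* of a seed $v$ consists of $\Delta$ centers of each color within $\rho(v)$ of it. Every center $u$ has a seed $v'$ with $\rho(v')\le\rho(u)$ and $d(u,v')\le6\rho(u)$. So a whole core lies within $7\rho(u)$ of $u$.

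A component that meets the core of $v$ lies within $2\rho(v)$ of $v$, and therefore meets no other core. Make $v$ its *leader*. Every other component is led by one of its own members. If $u$ has leader $v$, then
$$\rho(u)/3\le\rho(v)\le6\rho(u),\qquad d(u,v)\le12\rho(u).$$
Only $\rho(v)\le6\rho(u)$ for a seed $v$ needs an argument. Either $v=v'$, or $3\rho(v)<d(v,v')\le2\rho(v)+6\rho(u)$.

**Districts.** Use the scales with $H=\lceil\Delta^z/\eta^2\rceil$. For each $i$, partition the leaders with $\rho\in[R_i,R_{i+1})$ by Lem. 2 at scale $R_{i+2}$, with any measure. Group the leaders with $\rho=0$ by position. Every center follows its leader, and we call the resulting sets *districts*. Neither components nor cores are split.

**Kernels.** In each district $X$ we choose a bounded *kernel* that contains its cores and has this property:

> $(*)$ If $u,v\in X$ have opposite colors and $u$ is outside the kernel, then a ball of radius $\eta\,d(u,v)$ around $u$ or around $v$ contains $\Delta$ kernel centers of the color of $u$.

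If $\rho=0$ on $X$, take its core. Otherwise, put $R=R_i/6$. Then $\rho\ge R$ on $X$, and $X$ has diameter $O(\Lambda^2R)$. To *sample* a set at precision $s$, split it into few sets of diameter at most $s$ using the doubling property. From each, take $\Delta$ centers of each color, or all if there are fewer.

Call $v\in X$ *sparse* if $\mathrm{Ball}(v,R/4)$ contains fewer than $\Delta$ centers of its own color. By packing, $X$ has boundedly many sparse centers and cores. The kernel contains these, and a sample of $X$ at precision $\eta R/4$. For each sparse $v$, it also contains the $\Delta$ nearest members of $X$ of the opposite color, or all if there are fewer. If the $\Delta$th is at distance $\rho_v$, it further contains a sample of $X\cap\mathrm{Ball}(v,\rho_v/\eta)$ at precision $\eta\rho_v$.

If $d(u,v)\ge R/4$, the first sample gives $(*)$. Otherwise $u$ or $v$ is sparse, because $\rho(u)\ge R$. It must be $v$, since $u$ is outside the kernel. For the same reason, $\rho_v$ is defined and $d(u,v)\ge\rho_v$. If $d(u,v)\ge\rho_v/\eta$, the nearest centers give $(*)$. Otherwise the last sample does.

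**Swaps.** Take the kernels, and each remaining center alone, as parts. Their color imbalances sum to zero and lie in $[-b,b]$ for a bounded integer $b$. Order the parts so that all partial sums lie in $[-b,b]$. By pigeonhole, some nonempty collection of at most $2b+1$ parts has imbalance zero. Make it a swap, and repeat.

Put $r=d(l,o)$, and suppose first that $l$ and $o$ share a district but not a swap. If the swap of $l$ contains the kernel, apply $(*)$ with $u=o$. Otherwise apply it with $u=l$. Either way, $s(l,o)\le\eta r$.

In general, $s(l,o)\le7\rho_0$ for $\rho_0=\min\{\rho(l),\rho(o)\}$, because each core always has $\Delta$ open centers. This suffices if $\rho_0\le\eta r$. If $\rho_0>8\Delta r$, the two centers share a district. In the remaining case, their leaders have $\rho$-values within a factor $O(1/\eta)$ of each other and are $O(\rho_0/\eta)$ apart. They are separated with probability
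$$O\Big(\frac{\log(1/\eta)}H+\frac1{\eta\Lambda}\Big)=O(\eta/\Delta^z),$$
and $s(l,o)\le56\Delta r$. ∎

**Theorem 10.** *For fixed $D,z,\Delta$ and $\epsilon$, local search with a suitable constant swap size $\tau$ is a $(1+O(\epsilon))$-approximation with exactly $k$ centers.*

*Proof.* Apply Lem. 9 with $\eta=\epsilon^{z+1}$ to the output $L$ and an optimal solution $O$. Let client $p$ use $l$ and $o$ in these solutions. For each swap, reassign $p$ as follows.

If $l$ and $o$ share a swap, move $p$ to $o$ in that swap. Otherwise, in the swap of $l$, move $p$ to a center in the ball that defines $s(l,o)$. If that ball is around $l$, also move $p$ to $o$ in the swap of $o$. In all other swaps, $p$ stays at $l$.

Clients of one group that use their own $l$ or $o$ occupy distinct centers. Place the others afterwards. Each of them has $\Delta$ choices, of which at most $\Delta-1$ are occupied. So every swap is feasible.

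By (1) and (2), the expected change in the cost of $p$, summed over all swaps, is at most
$$c_p(o)-c_p(l)+O(\epsilon)\big(c_p(o)+c_p(l)\big).$$
There are at most $k$ swaps, and none saves more than $(\epsilon/k)\,\mathrm{cost}(L)$. Summing over the clients gives $(1-O(\epsilon))\,\mathrm{cost}(L)\le(1+O(\epsilon))\,opt$. ∎

## 5 Hardness with Exactly $k$ Centers

**Theorem 11.** *With exactly $k$ centers, CL/ML $k$-means in the plane is NP-hard to approximate within $n^{1/4}$.*

*Proof.* We reduce from vertex cover in planar graphs of maximum degree three (Garey and Johnson 1977). Let the budget be $\kappa\ge1$, and remove isolated vertices. Draw the graph in the integer grid with internally disjoint edge paths, of polynomial total length $\ell$ (Valiant 1981). We may assume that $\ell$ is large.

Put $m=\ell^7$. Let $\Gamma$ be the set of points of the drawing whose coordinates are multiples of $1/m$, and put $k=|\Gamma|+\kappa$. A *heavy* client is an ML set of $m^2$ coincident points. We create the following CL sets.

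- One set $Y_0$ has a heavy client at every point of $\Gamma$.
- For each edge $e$, the set $Y_e$ has a single-point client at every point of $\Gamma\cap e$, and a heavy client at every point of $\Gamma\setminus e$. It has one more single-point client at an endpoint of $e$.

Thus $n=O(\ell^2m^3)$.

Given a vertex cover, open centers on $\Gamma$ and at the cover vertices. If necessary, shift the single-point clients of $Y_e$ by one step toward the covered endpoint. The total cost is at most $\ell/m$.

Conversely, consider a solution of cost below $1/100$. Single-point clients are served within distance $1/10$, and heavy clients within $1/(10m)$. Call the $|\Gamma|$ centers serving $Y_0$ *pinned*, and the others *free*.

Suppose that no free center is within $1/5$ of an edge $e$. Then the single-point clients of $Y_e$ use pinned centers. Consider a center within $1/10$ of $e$ that is pinned at some $g\notin e$. It is the only center close enough to the heavy client of $Y_e$ at $g$, so that client occupies it. Hence $|\Gamma\cap e|+1$ clients of $Y_e$ must use $|\Gamma\cap e|$ centers, which is impossible.

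So every edge has a free center within $1/5$. If a point is within $1/5$ of several edges, they all contain its nearest integer point, which must then be a vertex. The free centers therefore yield a vertex cover of size at most $\kappa$. The gap $m/(100\ell)$ exceeds $n^{1/4}$. ∎

## 6 Conclusion

In fixed dimension, $k$-means and $k$-median with ML and disjoint CL constraints can be solved near-optimally in polynomial time if either $\epsilon k$ extra centers are allowed or the CL sets have bounded size. For $k$-means, dropping both conditions makes even the ratio $n^{1/4}$ NP-hard. These results are theoretical: the exponents of the running times are very large, and we report no experiments. Whether $k$-median admits an approximation scheme with exactly $k$ centers and unbounded CL sets remains open.
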